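# Temporal SIGReg: Provable Certificates Against Collapse Beyond the log n Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-Embedding Predictive Architectures (JEPAs) need a guarantee that their embeddings have not collapsed. LeJEPA seeks one by matching the embeddings to an isotropic Gaussian with a sliced test, SIGReg. However, $n$ independent samples can certify only $O(\log n)$ nats of information, so in dimension $K$ any such guarantee costs exponentially many samples. We show that time removes this barrier. In a reversible Markov world, the previous frame is an exact independent resample of the next one. From this we obtain (i) **Temporal SIGReg**, a bounded linear-time loss on three frames which, together with SIGReg, controls the total variation distance from the slightly smoothed embedding to the Gaussian, with polynomial constants; (ii) an exact variational formula for the information carried by any encoder; (iii) confidence bounds whose cost is exponential only in the surprise per frame, and hence polynomial for smooth, mixing worlds; and (iv) a certificate for $\Theta(K)$ nats from a single clip of $O(K\log K)$ frames of a Gaussian world. Their validity assumes nothing about the law of the frames or the encoder. We also prove that the third frame, reversibility and the exponential dependence on the surprise cannot be dropped.

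## 1 Introduction

A self-supervised encoder is useful only if its embeddings keep information about the world. *Can a loss computed from polynomially many frames guarantee that they do?*

Balestriero and LeCun (2025) give this question a precise target. Their bounds on probe bias are governed by the Fisher information of the embeddings, which the isotropic Gaussian minimizes at fixed total variance. They train toward that law with SIGReg, which vanishes only at the Gaussian.

A small value of SIGReg guarantees much less than a zero value. A codebook of $M$ random Gaussian points has expected SIGReg at most $1/M$ in every dimension, yet carries at most $\log M$ nats. Changing the regularizer does not help. McAllester and Stratos (2020) proved that distribution-free lower bounds on information from $n$ independent samples cannot exceed $O(\log n)$.

A JEPA trained on trajectories has more than independent samples. We show that the dependence between frames, which makes prediction possible, also makes non-collapse verifiable.

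**Contribution 1: We make SIGReg enforce Gaussianity in total variation.** We apply its statistic to the two prediction residuals on either side of a frame. The resulting loss controls the smoothed embedding law, its Fisher information and multi-step forecasts (Section 3).

**Contribution 2: We certify information beyond $\log n$ for arbitrary encoders.** Using the previous frame as a negative sample gives a tight lower bound on information. It can be estimated from polynomially many frames in smooth, mixing worlds (Sections 4.1 and 4.2).

**Contribution 3: We give a certificate from one clip.** In the Gaussian world it recovers all but a vanishing fraction of the information (Section 4.3).

**Contribution 4: We prove that the ingredients are needed.** Pairs of frames are insufficient, and so are long clips without reversibility. The frame rate must also grow with the dimension (Sections 2.2 and 5).

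## 2 Background and Notations

### 2.1 Notations and Definitions

**Worlds.** A *world* is a stationary Markov chain $(X_t)_{t\in\mathbb Z}$ on a standard Borel space, with kernel $P$. It is *reversible* if $(X_0,X_1)$ and $(X_1,X_0)$ have the same law. This places no restriction on the law of $X_0$.

The frame at time $t$ is a function of $X_t$, and independent sensor noise can be included in the state. Our validity statements allow hidden states. Statements that a bound is attained assume that frames reveal the state. The data are independent *clips* of consecutive frames, with $n$ frames in total.

**Embeddings.** An encoder is any measurable map from frames to $\mathbb R^K$. We write $Z_t=f(X_t)$, with law $p$, and $\gamma=\mathcal N(0,I_K)$. We examine embeddings at a resolution $\sigma\in(0,1)$:
$$Y_t=aZ_t+\sigma G_t,\qquad a=\sqrt{1-\sigma^2},$$
where $G_t\sim\gamma$ is independent noise. The law of $Y_t$ is $p_\sigma$, and its information content is $I=I(X_t;Y_t)$. If $p=\gamma$, then $p_\sigma=\gamma$ and $I=K\log(1/\sigma)$.

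**The Gaussian world.** Our running example is the reversible world of Klindt et al. (2026):
$$X_{t+1}=\rho X_t+\sqrt{1-\rho^2}\,\eta_{t+1},$$
with independent $\eta_t\sim\gamma$, $\rho\in(0,1)$ and $Z_t=X_t$.

**SIGReg.** Let $\xi$ be a uniform unit vector times an independent $\mathcal N(0,1)$ scalar, and put $e_\xi(z)=e^{i\xi\cdot z}-e^{-|\xi|^2/2}$. Up to normalization, the population value of SIGReg with exact integration is
$$S(\mu)=\mathbb E_\xi\Big|\int e_\xi\,d\mu\Big|^2 .$$

**Certificates.** A *certificate* at level $\delta$ is a statistic $\hat I$ with $\Pr(\hat I>I)\le\delta$ in every world of a given class. Unless stated otherwise, the class is all reversible worlds.

We write $\mathrm{TV}$ for total variation, $\|A\|$ for the operator norm and $A^*$ for the transpose.

### 2.2 The Need for a Third Frame and for Reversibility

Say that a world is *imitated with $M$ states* if some random world with at most $M$ states produces data within $0.1$ of its data in total variation, after averaging over the random world.

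An imitation has $I\le\log M$. A level-$0.1$ certificate that is valid for the imitation therefore exceeds $\log M$ with probability at most $0.2$ in the original world.

An imitation is also far from Gaussian when $\sigma\le1/4$ and $\log M=o(K)$. Its $p_\sigma$ concentrates on $M$ balls of radius $2\sigma\sqrt K$, whose total Gaussian measure is at most $M(4e\sigma^2)^{K/2}\to0$.

> **Theorem 1 (The barrier).** Consider any reversible world.
>
> (a) If clips have at most two frames, it is imitated by a reversible world with $10n^2$ states.
>
> (b) For clips of any length, it is imitated by a world with $200n^3$ states, which need not be reversible.
>
> (Proof in A.1.)

This is the birthday argument of McAllester and Stratos. Part (a) covers every loss on independent embeddings or independent pairs of frames. The theorem leaves open three or more frames of a world known to be reversible.

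## 3 Temporal SIGReg: Three Frames Enforce Gaussianity in High Dimension

### 3.1 The Previous Frame as a Second Sample

In a reversible world, *given $X_0$, the states $X_{-1}$ and $X_1$ are independent draws from $P(X_0,\cdot)$.* The Markov property gives independence, and reversibility gives the common law. A simulator supplies the same second draw if it can *fork*, that is, step twice from one state. With forks in place of previous frames, Theorems 2, 4 and 5 hold without reversibility, by the same proofs.

> **Definition (Temporal SIGReg).** Let $A$ be a linear predictor with $\|A\|<1$, and let $B=(I_K-AA^*)^{1/2}$. With residuals $r_\pm=B^{-1}(Z_{\pm1}-AZ_0)$, set
> $$R=\mathbb E\,\mathrm{Re}\big[e_\xi(r_+)\overline{e_\xi(r_-)}\big].$$

The integrand lies in $[-4,4]$ and is unbiased with one clip and one slice. For $A=\rho I_K$ it costs $O(K)$ operations per slice.

```python
def temporal_sigreg(z_prev, z, z_next, rho, slices=256):
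    xi = torch.randn(z.size(1), slices)
    xi = xi / xi.norm(dim=0) * torch.randn(slices)
    target = torch.exp(-0.5 * xi.square().sum(0))
    def e(u):
        r = (u - rho * z) / (1 - rho**2) ** 0.5
        return torch.exp(1j * (r @ xi)) - target
    return (e(z_next) * e(z_prev).conj()).real.mean()
```

Let $\mu_x$ be the law of $r_+$ given $X_0=x$. Conditioning on $X_0$ and $\xi$ gives
$$R=\mathbb E\,S(\mu_{X_0}).\tag{1}$$
Thus three frames measure SIGReg conditionally on the full state, even if that state is hidden and never recurs.

### 3.2 SIGReg Is Accurate at Coarse Resolution

SIGReg misses fine structure. The next lemma shows that it detects everything that survives noise of variance $5K$ per coordinate. No tail or smoothness assumption is needed.

> **Lemma 1 (Coarse Cramér–Wold with polynomial constants).** Every probability measure $\mu$ on $\mathbb R^K$ satisfies
> $$\mathrm{TV}\big(\mu*\mathcal N(0,5KI_K),\ \gamma*\mathcal N(0,5KI_K)\big)\le5K^{1/6}S(\mu)^{1/3}.$$
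> (Proof in A.2.)

### 3.3 How Time Refines the Resolution

For the embedding itself, this resolution is too coarse to exclude collapse. A residual, however, enters the embedding multiplied by the small matrix $B$. Coarse resolution for residuals is therefore fine resolution for embeddings, and the errors of successive frames only add.

> **Theorem 2 (Temporal SIGReg controls total variation).** Suppose $\|B\|^2\le\sigma^2/(5K)$, and let the integer $T$ satisfy $\|A\|^{2T}\le1/(6K)$. In every reversible world and for every encoder,
> $$\mathrm{TV}(p_\sigma,\gamma)\le5K^{1/6}\big(S(p)^{1/3}+T\,R^{1/3}\big).\tag{2}$$
> Moreover, the forecasts $Q_t(z)=\mathcal N\big(aA^tz,\ I_K-a^2A^t(A^t)^*\big)$ satisfy, for all $t\ge0$,
> $$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Y_t\mid X_0),\,Q_t(Z_0)\big)\le5K^{1/6}\,t\,R^{1/3}.\tag{3}$$
> (Proof in A.3.)

The hypotheses hold, for example, with
$$A=\rho I_K,\qquad1-\rho=\frac{\sigma^2}{10K},\qquad T=\big\lceil5K\sigma^{-2}\log(6K)\big\rceil.\tag{4}$$
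Inequality (3) says that a small loss makes the embedding an approximately sufficient state: knowing $X_0$ barely changes the forecast made from $Z_0$.

**A polynomial test.** Average the integrand of $R$ over $N$ clips, with a fresh slice each, to get $\hat R$. Average the same product over $N$ pairs of independent embeddings to get $\hat S$. Put $u=\sqrt{32\log(2/\delta)/N}$. By Hoeffding's inequality, with probability at least $1-\delta$, (2) holds with $(\hat S+u)_+$ and $(\hat R+u)_+$ in place of $S(p)$ and $R$.

In the Gaussian world with parameters (4), $S(p)=R=0$. This observable bound is then at most $\varepsilon$, with probability at least $1-\delta$, once $N\ge CKT^6\varepsilon^{-6}\log(2/\delta)$ for an absolute constant $C$. So *three-frame clips verify Gaussianity at polynomial cost, while two-frame clips need $e^{\Omega(K)}$ frames* for fixed $\sigma\le1/4$. We have not optimized the polynomial.

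The guarantee extends to LeJEPA's criterion $J(p)=\int|\nabla\log p|^2\,dp$, whose Gaussian value is $K$.

> **Corollary 1 (Fisher information).** If $\mathrm{TV}(p_\sigma,\gamma)\le\varepsilon$ and $1-\sigma'^2=(1-\sigma^2)^2$, then
> $$J(p_{\sigma'})\le K+\sigma^{-2}\big(K\varepsilon+\sqrt{2K\varepsilon}\big).$$
> (Proof in A.4.)

## 4 Information Is Certifiable for Arbitrary Encoders

Temporal SIGReg vanishes only when the embeddings have linear Gaussian dynamics. We now remove that restriction.

### 4.1 The Previous Frame as a Negative Sample

Take a clip $X_{-1},\dots,X_T$. Draw a target $Y$ from a channel with density $q(y\mid X_T)$, and write $I=I(X_T;Y)$. The main case is $Y=Y_T$, but a discrete code of the last frame is also allowed.

A *critic* is a family of positive measurable functions $g_s(x,x',y)$. It scores whether a step from $x$ to $x'$ makes the target more likely. Put
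$$g_s^\pm=g_s(X_s,X_{s\pm1},Y),\qquad W=\sum_{s=0}^{T-1}\big(\log g_s^+-g_s^-+1\big).$$

> **Theorem 3 (Exact formula).** In every world, the supremum over critics with bounded logarithm is
> $$\sup_g\mathbb EW=I(X_T;Y\mid X_0)+T\cdot\mathrm{KL}\big(\mathrm{Law}(X_0,X_1)\,\|\,\mathrm{Law}(X_1,X_0)\big).$$
> In particular, $I=\sup_g\mathbb EW+I(X_0;Y)$ in a reversible world. (Proof in A.5.)

The KL term is the exact price of irreversibility. In a reversible world $\mathbb EW\le I$, and the bound becomes tight once the clip is long enough to forget its start.

For $Y=Y_T$ and $\mathbb E|Z_0|^2<\infty$, expanding $\mathbb E\log(q/\gamma)$ gives
$$\mathrm{KL}(p_\sigma\|\gamma)=K\log\tfrac1\sigma+\tfrac{a^2}2\big(\mathbb E|Z_0|^2-K\big)-I .$$
Replacing $I$ by $\mathbb EW$ yields an *upper* bound on the divergence from the Gaussian. The encoder and critic can minimize it jointly, with no adversary.

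### 4.2 The Cost Depends on the Surprise per Frame

Let $q_s(y\mid x)$ be the density of $Y$ given $X_s=x$. In a reversible world the optimal critic is the forecast revision
$$\ell_s(x,x',y)=\frac{q_{s+1}(y\mid x')}{q_s(y\mid x)}.$$
Define the *surprise per frame* as $h=\log\max_s\mathbb E\,\ell_s^+$. It can stay bounded while $I$ grows.

> **Theorem 4 (Certificates beyond $\log n$).** Let $\bar W$ be the average of $W$ over $N$ clips. For every fixed critic with values in $[1/\beta,\beta]$,
> $$\hat I=\bar W-T\beta\sqrt{2\log(1/\delta)/N}$$
> is a certificate at level $\delta$.
>
> Conversely, fix a reversible world with $h<\infty$ and $\varepsilon\in(0,1)$. Take the critic $\ell_s$ clipped to $[1/\beta,\beta]$ with $\beta=2Te^h/\varepsilon$. If $N\ge32\,T^4e^{2h}\varepsilon^{-4}\log(1/\delta)$, then with probability at least $1-\delta$,
> $$\hat I\ge I(X_T;Y\mid X_0)-2\varepsilon .$$
> (Proof in A.6.)

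A poor critic makes the bound loose but leaves it valid. If the encoder and critic are described by $b$ bits, replacing $\delta$ by $2^{-b}\delta$ makes it valid on the training clips themselves.

In the Gaussian world, $h\le\mathbb E|Z_1-Z_0|^2/\sigma^2$ (see A.8). There, *the JEPA prediction loss replaces the dimension in the exponent.* The surprise is also small in non-Gaussian worlds filmed fast enough.

> **Corollary 2 (Smooth worlds have polynomial cost).** Let frames be taken at intervals $\Delta$ from the stationary diffusion $dX=-\nabla U(X)\,dt+\sqrt2\,d\mathsf B$ in $\mathbb R^d$. Assume that $U\in C^2$, that $\nabla^2U\succeq-\kappa I_d$ with $\kappa\ge1$, and that the stationary law has log-Sobolev constant $\alpha>0$. Let $f$ be any $L$-Lipschitz encoder, and set
> $$\Lambda=2\kappa+\frac{3L^2}{\sigma^2},\qquad\Delta=\frac1{16\Lambda d},\qquad T=\Big\lceil\frac1\Delta\Big(1+\frac1{2\alpha}\log_+\frac{4\kappa d}{\alpha\varepsilon}\Big)\Big\rceil .$$
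> Then $e^{2h}\le2$ and $I(X_0;Y_T)\le\varepsilon$. Hence $\lceil64T^4\varepsilon^{-4}\log(1/\delta)\rceil$ clips give $\hat I\ge I-3\varepsilon$ with probability at least $1-\delta$. (Proof in A.7.)

These assumptions are used only to show that the certificate is large. Its validity does not depend on them.

### 4.3 One Clip Is Enough

Averaging over time can replace averaging over clips. Let $\bar q$ be the marginal density of $Y$, and let $\iota=\log\big(q(Y\mid X_T)/\bar q(Y)\big)$ be the information in the observed target. Then $\mathbb E\iota=I$.

> **Theorem 5 (Single-clip certificate).** Let $\lambda>0$ and let the critic satisfy $g_s\le1/(2\lambda)$. In every reversible world, with probability at least $1-\delta$,
> $$\iota\ \ge\ W-\lambda\sum_{s=0}^{T-1}(g_s^--1)^2-\Big(1+\frac1\lambda\Big)\log\frac2\delta .\tag{5}$$
> In the Gaussian world with parameters (4), take $\lambda=K^{-1/2}$ and $g_s=\min(\ell_s,\sqrt K/2)$. For fixed $\sigma$ and $\delta$, the right side of (5) is $K\log(1/\sigma)+O_P(\sqrt K)$ as $K\to\infty$. (Proof in A.8.)

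The Gaussian critic is a ratio of two explicit densities and costs $O(K)$ per frame. If the embedding takes only $M$ values, then $\iota$ is at most the negative log-probability of the observed value, so $\iota\le\log(M/\delta)$ with probability at least $1-\delta$. One clip of $O(K\log K)$ frames thus excludes codebooks of size below $\sigma^{-K}e^{-O(\sqrt K)}$.

### 4.4 Relation to Prior Work

**JEPAs.** Klindt et al. (2026) prove that LeJEPA recovers the latent state when the world is assumed to be Gaussian. Theorem 2 instead verifies from data that the embedding behaves as such a world. Maes et al. (2026) use SIGReg in world models, and Wang and Gao (2026) apply it to stacked pairs of frames. On independent pairs, both regularizers fall under Theorem 1(a).

**Normal approximation.** Deriving Gaussianity from conditional increments is the idea of Stein's exchangeable pairs (Chatterjee and Meckes, 2008). The closest result is Bonis (2020), who bounds Wasserstein distance by a series of conditional moments. Our telescoping is in the style of Lindeberg. What we add is Lemma 1 and identity (1), which reduce the conditional hypotheses to one bounded observable statistic. The need for two conditional draws is the double-sampling problem of Baird (1995). Blanca et al. (2023) obtain efficient high-dimensional identity tests from an oracle that resamples a chosen coordinate. Our transition kernel is unknown.

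**Information bounds.** Each term of $W$ is the variational bound of Nguyen et al. (2010). Sordoni et al. (2021) split information by the chain rule, but need conditional negative samples that they must approximate. Reversibility supplies these exactly. Brekelmans et al. (2022) estimate large information values using known densities. Without the target $Y$, Theorem 3 is essentially the entropy production estimator of Kim et al. (2020). The pairing of forward and backward martingales comes from Lyons and Zheng (1988); see also Peyre (2008).

## 5 The Frame Rate Must Grow

> **Theorem 6 (Lower bounds).** The following hold for clips of any length.
>
> (a) On $\{1,\dots,v\}^k$, resample one uniformly chosen coordinate per frame, and let $Y=X_T$. Then $I=k\log v$, $h\le\log(kv)$ and $I(X_0;Y)\le e^{-T/k}I$. This world is imitated by a reversible world with $(5kn^2)^k$ states.
>
> (b) Let $k\ge2$ and $m=2k+\lceil\log_2(225Kn^2)\rceil$. The Gaussian world with $\rho=1-2^{1-k}$ is imitated by a reversible world with $\log M\le(em/k)^k$.
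>
> (c) Let the data include any fixed pattern of forks. The Gaussian world is imitated by a world, not necessarily reversible, with $\log M=O\big(\frac1{1-\rho}\log^2\frac{2nK}{1-\rho}\big)$.
>
> (Proof in A.9.)

By (a), when $v\ge k^5$, certifying half the information takes $n\ge e^{h/8}/\sqrt5$ frames. The exponential dependence on $h$ in Theorem 4 is therefore necessary.

For the Gaussian world at fixed $\sigma$, Theorem 4 has polynomial cost when $1-\rho$ is of order $\log K/K$. Part (c) shows that, for certificates based on forks, this is optimal up to a logarithmic factor. Part (b) uses the short code of Barak et al. (2015). It shows that, for these values of $\rho$, certificates based on reversibility still need $1-\rho\le K^{-\Omega(1)}$. We do not determine the exact exponent in that case.

## 6 Conclusion

Independent samples cannot rule out collapse in high dimension at polynomial cost, but reversible trajectories can. Three frames let SIGReg enforce the Gaussianity that LeJEPA's risk analysis calls for. Longer clips certify the information in any encoder, at a cost set by the clip length and the surprise per frame.

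Natural video is not exactly reversible, and without forks the score then also counts the irreversibility term of Theorem 3. We report no experiments, and we do not show that gradient descent finds a good encoder or critic. The certificates apply to whichever ones training produces.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

(a) Draw $5n^2$ independent pairs of consecutive frames. The imitation has one state per drawn frame, starts uniformly, and alternates within a pair. It is reversible. Two clips use the same pair with probability at most $0.1$. Otherwise the data have the original law, because each pair is exchangeable.

(b) Draw $10n^2$ independent paths of $20n$ frames and close each into a cycle. Start uniformly and move forward. Two clips share a cycle with probability at most $0.05$, and some clip crosses a seam with probability at most $0.05$. Otherwise the data have the original law. ∎

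### A.2 Proof of Lemma 1

Put $\theta=1/(5K)$, $\nu=\gamma-\mu$ and $\zeta=S(\mu)/\sqrt\theta$. It suffices to bound the distance by $3.5\,\zeta^{1/3}$, and we may assume $\zeta<1$.

**Step 1: SIGReg dominates a range of Gaussian kernels.** For $0<\tau\le1/2$, let
$$D_\tau^2=\iint e^{-\tau|x-x'|^2/2}\,d\nu(x)\,d\nu(x')=\mathbb E_{\omega\sim\mathcal N(0,\tau I_K)}|\hat\nu(\omega)|^2 .$$
Also $S(\mu)=\mathbb E|\hat\nu(\xi)|^2$. Both $\omega$ and $\xi$ are rotation invariant. The ratio of their radial densities at $r$ is
$$\sqrt{\pi/2}\;\tau^{-1/2}(1-\tau)^{-(K-1)/2}\,\chi_K\big(r\sqrt{(1-\tau)/\tau}\big),$$
where $\chi_K$ is the density of $|G|$ for $G\sim\gamma$. Evaluating $\chi_K$ at its mode and using $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$ gives $\chi_K\le\sqrt{e/\pi}$. Since $1-\tau\ge4^{-\tau}$,
$$D_\tau^2\le1.2\,\tau^{-1/2}\,2^{K\tau}S(\mu).\tag{6}$$

**Step 2: the case $\zeta\ge5^{-3K}$.** The distance is the supremum of $\int F\,d\nu$ over functions $F(x)=\Pr(x+\theta^{-1/2}G\in E)$, with $E$ a Borel set. For $\tau\ge\theta$, splitting the noise into two independent parts gives a function $\psi$ with values in $[0,1]$ such that
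$$F(x)=\mathbb E\,\psi(\sqrt\tau x+G)=\mathbb E\big[\psi(G)\,e^{\sqrt\tau x\cdot G-\tau|x|^2/2}\big].$$
By Cauchy–Schwarz,
$$\Big|\int Fe^{-\tau|x|^2/2}\,d\nu\Big|^2\le\mathbb E\Big(\int e^{\sqrt\tau x\cdot G-\tau|x|^2}\,d\nu(x)\Big)^2=D_\tau^2 .$$

Let $w(x)=e^{-\theta|x|^2/2}$ and $1\le m\le K$. Insert the identity $1=(1-w)^m-\sum_{j=1}^m\binom mj(-w)^j$ into $\int F\,d\nu$. Since $0\le F\le1$ and $\nu\le\gamma$,
$$\int F\,d\nu\le\int(1-w)^m\,d\gamma+\sum_{j=1}^m\binom mjD_{j\theta}.$$
The first term is at most $(\theta/2)^mK(K+2)\cdots(K+2m-2)$, which is at most $(\theta K)^m=5^{-m}$ by the AM–GM inequality. By (6), the sum is at most
$$1.1\,(1+2^{1/10})^m\sqrt\zeta\le1.1\cdot5^{m/2}\sqrt\zeta .$$
Choose $m=\lceil\frac13\log_5(1/\zeta)\rceil\le K$. The total is at most $(1+1.1\sqrt5)\,\zeta^{1/3}\le3.5\,\zeta^{1/3}$.

**Step 3: the case $\zeta<5^{-3K}$.** Let $u_\gamma$ and $u_\mu$ be the two smoothed densities. We have $(u_\gamma-u_\mu)_+\le|u_\gamma-u_\mu|^{4/5}u_\gamma^{1/5}$. Gaussian integration gives
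$$\int(u_\gamma-u_\mu)^2=\Big(\frac\theta{4\pi}\Big)^{K/2}D_{\theta/2}^2,\qquad\int u_\gamma^{1/3}=3^{K/2}\Big(\frac{2\pi(1+\theta)}\theta\Big)^{K/3}.$$
By (6), $D_{\theta/2}^2\le2\zeta$. Hölder's inequality with exponents $5/2$ and $5/3$ bounds the distance by
$$(2\zeta)^{2/5}\big(3^{3/2}(1+\theta)/2\big)^{K/5}\le(2\zeta)^{2/5}\,5^{K/5}\le2\zeta^{1/3}.\qquad∎$$

### A.3 Proof of Theorem 2

We use the following consequence of Lemma 1. Let $H\sim\mathcal N(0,C)$ with $C\succeq5K\,DD^*$, and let $r\sim\mu$ and $r'\sim\gamma$ be independent of $H$. Then
$$\mathrm{TV}\big(\mathrm{Law}(Dr+H),\,\mathrm{Law}(Dr'+H)\big)\le5K^{1/6}S(\mu)^{1/3}.\tag{7}$$
Indeed, $H$ has the law of $\sqrt{5K}\,DG$ plus an independent Gaussian, so (7) follows by data processing.

**One frame.** Let $C_t$ be the covariance of $Q_t$, and let $D_t=aA^tB$. Then
$$C_{t+1}=C_t+D_tD_t^*,\qquad C_t\succeq\sigma^2I_K\succeq5K\,D_tD_t^* .$$
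The mixture $\mathbb E[Q_t(Z_1)\mid X_0=x]$ is the law of $aA^{t+1}f(x)+D_tr+H$, with $r\sim\mu_x$ and $H\sim\mathcal N(0,C_t)$. Replacing $\mu_x$ by $\gamma$ turns it into $Q_{t+1}(f(x))$. By (7), Jensen's inequality and (1),
$$\mathbb E\,\mathrm{TV}\big(\mathbb E[Q_t(Z_1)\mid X_0],\,Q_{t+1}(Z_0)\big)\le5K^{1/6}R^{1/3}.$$

**Many frames.** The measures $\mathbb E[Q_{t-j}(Z_j)\mid X_0]$, for $j=0,\dots,t$, run from $Q_t(Z_0)$ to $\mathrm{Law}(Y_t\mid X_0)$. By the Markov property, convexity and stationarity, consecutive ones are at expected distance at most $5K^{1/6}R^{1/3}$. This proves (3).

Averaging (3) over $X_0$ shows that $p_\sigma$ is within $5K^{1/6}TR^{1/3}$ of $\mathbb EQ_T(Z_0)$. Finally, apply (7) with $\mu=p$, $D=aA^T$ and $C=C_T$. This is allowed because $\|D\|^2\le1/(6K)$ and $C_T\succeq\frac56I_K$. Since $DD^*+C_T=I_K$, it gives $\mathrm{TV}(\mathbb EQ_T(Z_0),\gamma)\le5K^{1/6}S(p)^{1/3}$. This proves (2). ∎

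### A.4 Proof of Corollary 1

Let $Y\sim p_\sigma$ and $V=aY+\sigma G$ with fresh noise $G$, so that $V\sim p_{\sigma'}$. With $m(V)=\mathbb E[G\mid V]$, the score of $V$ is $-m(V)/\sigma$. Hence
$$\sigma^2J(p_{\sigma'})=K-\mathbb E|G-m(V)|^2 .$$

Couple $Y$ with $\tilde Y\sim\gamma$, independently of $G$, so that they agree with probability at least $1-\varepsilon$. Put $\tilde V=a\tilde Y+\sigma G$. Given $\tilde V$, the vector $G$ is Gaussian with covariance $a^2I_K$. Since a noncentral chi-square variable stochastically dominates a central one, $|G-m(\tilde V)|^2$ dominates $a^2\chi_K^2$.

By Cauchy–Schwarz, an event of probability at most $\varepsilon$ carries at most $K\varepsilon+\sqrt{2K\varepsilon}$ of the mean of $\chi_K^2$. Restricting to the event $V=\tilde V$ therefore gives
$$\mathbb E|G-m(V)|^2\ge a^2\big(K-K\varepsilon-\sqrt{2K\varepsilon}\big).$$
Substituting proves the claim. ∎

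### A.5 Proof of Theorem 3

For probability measures $\mu$ and $\nu$, the variational formula for relative entropy (Nguyen et al., 2010) states that
$$\mathrm{KL}(\mu\|\nu)=\sup_g\big(\mathbb E_\mu\log g-\mathbb E_\nu g+1\big),$$
over functions with bounded logarithm. Apply it for each $s$ to the laws of $(X_s,X_{s+1},Y)$ and $(X_s,X_{s-1},Y)$.

Their first two coordinates have the laws of $(X_0,X_1)$ and $(X_1,X_0)$. Given those coordinates $(x,x')$, the Markov property shows that $Y$ has density $q_{s+1}(\cdot\mid x')$ in the first case and $q_s(\cdot\mid x)$ in the second. By the chain rule, the divergence equals
$$\mathrm{KL}\big(\mathrm{Law}(X_0,X_1)\,\|\,\mathrm{Law}(X_1,X_0)\big)+I(X_{s+1};Y\mid X_s).$$
By the Markov property and the chain rule for information, the last terms sum to $I(X_T;Y\mid X_0)$. For the same reason, $I=I(X_0;Y)+I(X_T;Y\mid X_0)$. ∎

### A.6 Proof of Theorem 4

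Each term of $W$ lies in an interval of length at most $2\log\beta+\beta\le2\beta$. By Hoeffding's inequality, each one-sided deviation of $\bar W$ exceeds $u=T\beta\sqrt{2\log(1/\delta)/N}$ with probability at most $\delta$. Since $\mathbb EW\le I$ by Theorem 3, $\hat I$ is a certificate.

The clipped critic satisfies
$$\log g_s^+\ge\log\ell_s^+-\ell_s^+/\beta,\qquad g_s^-\le\ell_s^-+1/\beta .$$
Also $\mathbb E\log\ell_s^+=I(X_{s+1};Y\mid X_s)$, $\mathbb E\ell_s^-\le1$ and $h\ge0$. Hence
$$\mathbb EW\ge I(X_T;Y\mid X_0)-T(e^h+1)/\beta\ge I(X_T;Y\mid X_0)-\varepsilon .$$
With probability at least $1-\delta$ we have $\hat I\ge\mathbb EW-2u$, and the stated $N$ gives $2u\le\varepsilon$. ∎

### A.7 Proof of Corollary 2

Write $P_t$ for the continuous-time semigroup, $X(t)$ for the diffusion, and $\Phi(\mu,\nu)=\int(d\mu/d\nu)^2\,d\nu$. The functional $\Phi$ is jointly convex and does not increase under channels.

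**Forecasts depend smoothly on the state.** Under $\nabla^2U\succeq-\kappa I_d$, the Harnack inequality of Wang (1997) states that, for bounded $\varphi\ge0$,
$$(P_t\varphi(x))^2\le P_t\varphi^2(x')\,\exp\Big(\frac{\kappa|x-x'|^2}{1-e^{-2\kappa t}}\Big).$$
By duality, for $t\ge1/(2\kappa)$,
$$\Phi\big(P_t(x,\cdot),P_t(x',\cdot)\big)\le e^{2\kappa|x-x'|^2}.\tag{8}$$
For $t\le1/(2\kappa)$, two diffusions driven by the same noise stay within $\sqrt e\,|x-x'|$ of each other. Two Gaussians with covariance $\sigma^2I_K$ and means $c,c'$ have $\Phi=e^{|c-c'|^2/\sigma^2}$. Using convexity for short times and (8) for long times,
$$\Phi\big(q_s(\cdot\mid x),q_s(\cdot\mid x')\big)\le e^{\Lambda|x-x'|^2}\quad\text{for all }s.$$

**The surprise.** By reversibility, $q_s(y\mid X_s)=\mathbb E[q_{s+1}(y\mid X_{s-1})\mid X_s,X_{s+1}]$. Jensen's inequality for $u\mapsto1/u$ gives
$$\mathbb E\ell_s^+=\mathbb E\int\frac{q_{s+1}(y\mid X_{s+1})^2}{q_s(y\mid X_s)}\,dy\le\mathbb E\,e^{\Lambda|X_{s+1}-X_{s-1}|^2}.$$
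On an interval of length $2\Delta$, the reversed diffusion solves the same equation with another Brownian motion $\mathsf B'$. Subtracting the two equations cancels the drift:
$$X_{s+1}-X_{s-1}=(\mathsf B_{2\Delta}-\mathsf B'_{2\Delta})/\sqrt2 .$$
Its squared norm is at most $|\mathsf B_{2\Delta}|^2+|\mathsf B'_{2\Delta}|^2$. By Cauchy–Schwarz,
$$e^h\le\mathbb E\,e^{2\Lambda|\mathsf B_{2\Delta}|^2}=(1-8\Lambda\Delta)^{-d/2}\le\sqrt2 .$$

**Forgetting.** The log-Sobolev inequality makes relative entropy to the stationary law decay as $e^{-2\alpha t}$. It also gives $\mathbb E|X-X'|^2\le2d/\alpha$ for independent stationary $X,X'$. Convexity, the bound $\mathrm{KL}\le\log\Phi$ and (8) yield $I(X(0);X(1))\le4\kappa d/\alpha$. Therefore
$$I(X_0;Y_T)\le e^{-2\alpha(T\Delta-1)}\,\frac{4\kappa d}\alpha\le\varepsilon .$$
Theorem 4 completes the proof. ∎

### A.8 Proof of Theorem 5

**Validity.** Let $m_s=\int g_s(X_s,x',Y)\,P(X_s,dx')$. With $Y$ replaced by any fixed $y$, the product $\prod_sg_s^+/m_s$ has mean one by the Markov property. The factor $e^{-\iota}$ replaces $q(y\mid X_T)$ by $\bar q(y)$ wherever the former is positive. Integrating over $y$ gives
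$$\mathbb E\exp\Big(\sum_s\log\frac{g_s^+}{m_s}-\iota\Big)\le1.\tag{9}$$

Given $(X_s,\dots,X_T,Y)$, reversibility shows that $X_{s-1}\sim P(X_s,\cdot)$. Put $u_s=\lambda(g_s^--1)\le1/2$. Since $e^{-u-u^2}\le1-u$ for $u\le1/2$, the conditional mean of $e^{-u_s-u_s^2}$ is at most $1-\lambda(m_s-1)\le m_s^{-\lambda}$. Integrating out $X_{-1},X_0,\dots$ in that order gives
$$\mathbb E\exp\Big(\lambda\sum_s\big[\log m_s-(g_s^--1)-\lambda(g_s^--1)^2\big]\Big)\le1.\tag{10}$$

By Markov's inequality, with probability at least $1-\delta$ both exponents are at most $\log(2/\delta)$. Add the exponent in (9) to $1/\lambda$ times the exponent in (10). The unknown $m_s$ cancel, and (5) follows.

**The Gaussian world.** Put $a_t=a\rho^t$ and $t=T-s$. Then $q_s(\cdot\mid x)=\mathcal N(a_tx,(1-a_t^2)I_K)$. Given $X_s$, the standardized next state and the standardized target are standard Gaussians with coordinatewise correlation $c_t$, where
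$$c_t^2=\frac{a_{t-1}^2(1-\rho^2)}{1-a_t^2},\qquad1-c_t^2=\frac{1-a_{t-1}^2}{1-a_t^2}.$$
The function $\ell_s$ is their joint density relative to independence. Gaussian integration gives, for integers $j\ge1$ with $jc_t<1$,
$$\mathbb E(\ell_s^+)^j=\mathbb E(\ell_s^-)^{j+1}=(1-c_t^2)^{-jK/2}(1-j^2c_t^2)^{-K/2}.\tag{11}$$
Since $c_t$ decreases in $t$, the case $j=1$ gives, for every $\rho$,
$$h=K\log\Big(1+\frac{a^2(1-\rho^2)}{\sigma^2}\Big)\le\frac{2K(1-\rho)}{\sigma^2}=\frac{\mathbb E|Z_1-Z_0|^2}{\sigma^2}.$$

Under (4), $c_t^2\le1/(5K)$, so (11) with $j=4$ stays bounded as $K\to\infty$. The probability that any $\ell_s^\pm$ exceeds $\sqrt K/2$ is then $O(T/K^2)\to0$. We may therefore replace $g_s$ by $\ell_s$.

The terms $\log\ell_s^+$ telescope to $\frac K2\log\frac{1-a_T^2}{\sigma^2}$ plus half the difference of two $\chi_K^2$ variables. Since $a_T^2\le1/(6K)$, this is $K\log(1/\sigma)+O_P(\sqrt K)$.

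The terms $\ell_s^--1$ are backward martingale differences. By (11) and the bound $e^x-1\le2x$ on $[0,1]$,
$$\sum_s\mathbb E(\ell_s^--1)^2\le-2K\sum_{t=1}^T\log(1-c_t^2)\le4K\log(1/\sigma).$$
Hence both $\sum_s(\ell_s^--1)$ and $\lambda\sum_s(\ell_s^--1)^2$ are $O_P(\sqrt K)$. The last term of (5) is $O(\sqrt K)$. ∎

### A.9 Proof of Theorem 6

**(a)** Since $q_s(y\mid x)\ge P(x,x')\,q_{s+1}(y\mid x')$, we have $\ell_s^+\le1/P(X_s,X_{s+1})\le kv$. On average at most $ke^{-T/k}$ coordinates are never resampled. Conditioning on the chosen coordinates gives the bound on $I(X_0;Y)$.

For the imitation, run the same chain on $\{1,\dots,5kn^2\}^k$. Display each coordinate through its own uniformly random map to $\{1,\dots,v\}$. The data involve at most $n$ draws per coordinate. They can be coupled to the original data unless a draw repeats within a coordinate, which has probability at most $0.1$.

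**A Gaussian comparison.** For (b) and (c) we use Theorem 1.1 of Devroye et al. (2018). It bounds $\mathrm{TV}(\mathcal N(0,\Gamma),\mathcal N(0,\Sigma))$ by $\frac32\|\Sigma^{-1/2}(\Gamma-\Sigma)\Sigma^{-1/2}\|_F$ for positive definite matrices, and this bound is trivial if $\Gamma$ is singular. Consequently
$$\mathrm{TV}\big(\mathcal N(0,\Gamma\otimes I_K),\,\mathcal N(0,\Sigma\otimes I_K)\big)\le\frac{3\sqrt K\,\|\Gamma-\Sigma\|_F}{2\lambda_{\min}(\Sigma)}.\tag{12}$$

**(b)** The states are the polynomial functions $x:\mathbb F_2^m\to\mathbb F_2$ of degree at most $k$. They form a vector space of dimension $\sum_{j\le k}\binom mj\le(em/k)^k$. A step adds a product of $k$ independent uniformly random affine functions. This walk is reversible for the uniform law. Draw independent vectors $G_u\sim\gamma$ once, and display the frame
$$2^{-m/2}\sum_{u\in\mathbb F_2^m}(-1)^{x(u)}G_u .$$

At two distinct points, a uniformly random affine function takes independent uniform values. So does a uniformly random state. The sign processes $\big((-1)^{X_t(u)}\big)_t$ are therefore pairwise independent in $u$. Each flips with probability $2^{-k}$ per step, so its autocorrelation is $\rho^{|t-s|}$.

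Given the hidden states, the $n$ frames are jointly Gaussian with covariance $\Gamma\otimes I_K$. Each entry of $\Gamma$ is an average of $2^m$ pairwise independent signs. The mean $\Sigma=\mathbb E\Gamma$ is the covariance of one coordinate of the Gaussian world, and $\mathbb E\|\Gamma-\Sigma\|_F\le n2^{-m/2}$.

The spectral density of the autoregression gives $\lambda_{\min}(\Sigma)\ge\frac{1-\rho}{1+\rho}\ge2^{-k}$. Averaging (12) bounds the distance by $\frac32\sqrt K\,n\,2^{k-m/2}\le0.1$.

**(c)** The frames form a forest. Extend each root by an infinite line of ancestors, and put $b=\sqrt{1-\rho^2}$. Each frame of the Gaussian world equals $b\sum_{j\ge0}\rho^j\eta_{(j)}$, where $\eta_{(j)}$ is the innovation at its $j$-th ancestor. Truncate this sum to its first
$$L=\Big\lceil\frac1{1-\rho}\log\frac{120\sqrt K\,n^2}{1-\rho}\Big\rceil$$
terms. Each entry of the covariance $\Sigma$ changes by at most $2\rho^L$.

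The linear map that keeps the roots and replaces every other frame by its innovation whitens $\Sigma$. Its squared Frobenius norm is at most $2n/b^2$, so $\lambda_{\min}(\Sigma)\ge b^2/(2n)$. By (12), truncation costs at most $6\sqrt K\,n^2\rho^L/b^2\le0.05$ in total variation.

The truncated data use at most $nL$ innovations. Draw them uniformly from a random Gaussian codebook of size $10(nL)^2$. A repetition has probability at most $0.05$. The result is a stationary Markov world whose state is the list of the last $L$ codebook indices. It has $\log M=L\log(10n^2L^2)$, which is the stated bound. ∎
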